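# Sharp Hurst Thresholds for the Null Controllability of One-dimensional Time-dependent Heat Equations Driven by a Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation on an interval with a bounded time-dependent potential, a control acting on an interior subinterval $\omega$, and an additive fractional noise with Hurst parameter $H\in(\frac12,1)$. For the noise $1_\omega\,d\beta^H$, anticipating null controls of finite expected energy exist for every such $H$, whereas adapted ones exist if and only if $H>\frac7{12}$. More generally, a Hardy-type integral at the endpoints of $\omega$ determines which nonnegative time-independent noise profiles supported in $\omega$ can be cancelled by adapted controls. All time-independent Hilbert–Schmidt coefficients supported in $\omega$ can be cancelled exactly when $H\ge\frac56$, and all bounded time-dependent ones exactly when $H>\frac56$. The results extend to neutral equations with constant delays whose delayed terms act inside $\omega$.

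**Keywords:** Null controllability. Adapted controls. Evolution operator. Fractional Brownian motion. Total positivity.

## 1. Introduction

A system is null controllable if every initial state can be brought to rest at a prescribed time. For a stochastic system, the answer depends on what the controller knows. An *anticipating* control may use the whole path of the noise, while an *adapted* control may use only its past.

Lakhel [9] states an exact controllability theorem for time-dependent neutral equations driven by a fractional Brownian motion (fBm), for every $H>\frac12$ and every bounded noise coefficient. It is illustrated with the operators $A(t)=\partial_x^2+b(t,x)$ on $(0,\pi)$. The theorem assumes that the input map $W$ is invertible. In that example $W$ takes values in $H_0^1(0,\pi)$, so it is not onto (compare Triggiani [13]), and the natural target is zero. Moreover, the control in [9] contains a stochastic integral over all of $[0,T]$, so it is anticipating.

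We ask how much of the range $H>\frac12$ survives when the control must be localized and adapted. We consider

$$
dy(t)=[A(t)y(t)+1_\omega u(t)]\,dt+\sigma(t)\,dB^H(t),\qquad y(0)=y_0, \tag{1.1}
$$

in $X=L^2(0,\pi)$, with Dirichlet conditions and an interval $\omega\Subset(0,\pi)$. One might expect a noise acting inside $\omega$ to be harmless. We prove that, for every bounded measurable $b$, the exact ranges within $(\frac12,1)$ are as follows.

| Noise, supported in $\omega$ | Controls of finite expected energy | Range |
|---|---|---|
| $1_\omega\,d\beta^H$ | anticipating | all $H$ |
| $1_\omega\,d\beta^H$ | adapted | $H>7/12$ |
| every time-independent $\sigma$ | adapted | $H\ge5/6$ |
| every bounded $\sigma(t)$ | adapted | $H>5/6$ |

We also characterize the nonnegative time-independent profiles that can be cancelled.

Earlier work on stochastic heat equations mostly concerns multiplicative Brownian noise; see [6, 7] for recent positive and negative results. Source terms are treated in [5] in Carleman-weighted spaces, which force decay at the final time. The noise in (1.1) need not decay. The closest deterministic result known to us is due to Nguyen [11]: the cost of null control in time $\delta$ is at most $C_\varepsilon e^{\varepsilon/\delta}$ for data supported close enough to $\omega$. Our problem requires sharp polynomial bounds. We have not found the thresholds above in the literature, even for $b=0$.

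The exponents come from polynomial approximation. On a time interval of length $\delta$, adjoint solutions behave like polynomials of degree $1/\delta$. Such polynomials resolve the scale $\delta^2$ in the middle of the interval and the scale $\delta^3$ at an endpoint. Adaptedness puts us at an endpoint. For exponential sums, this endpoint effect is expressed by Markov–Nikolskii inequalities; see Erdélyi [2].

When $b$ depends on time, solutions are neither exponential sums nor analytic in time. We use instead the determinants of Karlin and McGregor [8] (see also Fomin [4]). Zhu [14] compared determinants of spatial evaluations, with and without a bounded potential, to prove observability from measurable sets. Here we compare determinants of evaluations at different times. With $n\asymp1/\delta$ evaluations, the potential changes them only by a bounded factor, so no exponent is lost.

Section 2 collects the facts we need on evolution families and fBm. Section 3 states and proves the main theorem. Section 4 applies it to a neutral equation.

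## 2. Preliminaries

Throughout, $T>0$, $H\in(\frac12,1)$, $b$ is real and measurable with $|b|\le M$, and $\omega=(a_1,a_2)$ with $0<a_1<a_2<\pi$. We put

$$
d(x)=\operatorname{dist}(x,\partial\omega),\qquad \omega_r=\{x\in\omega:d(x)<r\}.
$$

Unless otherwise indicated, positive constants $c,C$ depend only on $T,H,M,\omega$.

### 2.1. Evolution families

Let $U(t,s)$ be the Dirichlet evolution family of $A(t)$, and let

$$
Wv=\int_0^TU(T,t)1_\omega v(t)\,dt,\qquad v\in\mathcal U:=L^2((0,T)\times\omega).
$$

An *adjoint solution* is a function $z(t)=U(T,T-t)^*z_0$ with $z_0\in X$. It solves the Dirichlet problem

$$
z_t=z_{xx}+pz,\qquad z(0)=z_0,\qquad p(t,x)=b(T-t,x).
$$

We write $|z|_t=\|z\|_{L^2((0,t)\times\omega)}$. The observability inequality of [3] states that

$$
\|z(t)\|\le \exp\big(C(1+t^{-1}+tM+M^{2/3})\big)\,|z|_t .
$$

In particular, (1.1) is null controllable when $\sigma=0$. Combining the inequality with $L^2$–$L^\infty$ smoothing, we fix $C_0\ge T$ such that

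$$
\|z(t)\|_{L^\infty(0,\pi)}\le e^{C_0/t}|z|_t,\qquad 0<t\le T. \tag{2.1}
$$

We also use the standard interior estimate

$$
|z(t,x)|^2\le Cr^{-3}\int_{t-r^2}^t\int_{x-r}^{x+r}z^2,\qquad x\in\omega,\quad r\le d(x),\quad r^2\le t. \tag{2.2}
$$

Suppose that $\chi\in C_c^1(0,t)$ is supported in an interval of length at most $Ch$, where $h\le T$, and that $|\chi|+h|\chi'|\le C$. Then $Z=\int\chi(r)z(r)\,dr$ satisfies

$$
\|Z\|_{L^2(\omega)}\le Ch^{1/2}|z|_t,\qquad \|Z\|_{L^\infty(\omega)}\le Ch^{1/4}|z|_t. \tag{2.3}
$$

The first bound is Cauchy–Schwarz. For the second, $Z''=-\int(\chi'+p\chi)z\,dr$ has norm at most $Ch^{-1/2}|z|_t$ in $L^2(\omega)$, and $\|Z\|_\infty\le C(\|Z\|_2^{3/4}\|Z''\|_2^{1/4}+\|Z\|_2)$ on $\omega$.

For a potential $q(t,x)$ with $|q|\le M$, let $\Gamma_q(t,x;s,\xi)$ be the fundamental solution of $\partial_t-\partial_x^2-q$ on $\mathbb R$. It is continuous for $t>s$ and lies between $e^{-M(t-s)}\Gamma_0$ and $e^{M(t-s)}\Gamma_0$.

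**Lemma 2.1.** *Let $q$ be even in $x$. For distinct $t_1,\dots,t_n\in(s,s+L]$ and distinct $\xi_1,\dots,\xi_n\ge0$, put*

$$
\Delta_q(t_1,\dots,t_n)=\det[\Gamma_q(t_j,0;s,\xi_i)]_{i,j}.
$$

*Then $\Delta_0\neq0$, its sign depends only on the orderings of the $t_j$ and of the $\xi_i$, and*

$$
e^{-nML}\le\Delta_q/\Delta_0\le e^{nML}.
$$

*Proof.* We may assume that both lists are increasing. Up to positive factors, $\Delta_0$ is $\det[e^{u_iv_j}]$, where $u_i=\xi_i^2$ and $v_j=-1/(4(t_j-s))$ are increasing. Hence $\Delta_0>0$.

Since $q$ is even, $K_q(t,x;s,\xi)=\Gamma_q(t,x;s,\xi)+\Gamma_q(t,x;s,-\xi)$ is the Neumann kernel on the half-line, and $K_q=2\Gamma_q$ at $x=0$. On the chamber $\mathcal W_n=\{0\le x_1<\dots<x_n\}$, define

$$
D_q(t,\mathbf x;s,\boldsymbol\xi)=\det[K_q(t,x_j;s,\xi_i)].
$$

By [8], $D_0$ is the transition density of $n$ independent reflected Brownian motions killed at their first collision. It is therefore nonnegative and satisfies the Chapman–Kolmogorov identity on $\mathcal W_n$.

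The product of $n$ kernels $K_q$ is the Neumann kernel for the symmetric potential $V(t,\mathbf x)=\sum_jq(t,x_j)$. Antisymmetrizing its Duhamel formula gives

$$
D_q(t,\mathbf x;s,\boldsymbol\xi)=D_0(t,\mathbf x;s,\boldsymbol\xi)+\int_s^t\!\int_{\mathcal W_n}D_0(t,\mathbf x;r,\boldsymbol\eta)V(r,\boldsymbol\eta)D_q(r,\boldsymbol\eta;s,\boldsymbol\xi)\,d\boldsymbol\eta\,dr .
$$

Replacing $q$ by $q+M$ multiplies $D_q$ by $e^{nM(t-s)}$ and makes $0\le V\le2nM$. Iteration then gives $D_0\le D_{q+M}\le e^{2nM(t-s)}D_0$, that is,

$$
e^{-nM(t-s)}D_0\le D_q\le e^{nM(t-s)}D_0. \tag{2.4}
$$

Finally, apply Chapman–Kolmogorov at time $t_1$ to the entries with $j\ge2$. By multilinearity and antisymmetry,

$$
\det[K_q(t_j,0;s,\xi_i)]=\int_{0<\eta_2<\dots<\eta_n}D_q\big(t_1,(0,\boldsymbol\eta);s,\boldsymbol\xi\big)\det[K_q(t_j,0;t_1,\eta_i)]_{i,j\ge2}\,d\boldsymbol\eta .
$$

The lemma follows from (2.4) by induction on $n$. ∎

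### 2.2. Fractional Brownian motion

Let $\beta_1,\beta_2,\dots$ be independent Wiener processes with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Let $\beta_k^H$ be the fBm obtained from $\beta_k$ by the canonical Volterra representation; the two processes generate the same filtration. For bounded measurable deterministic $X$-valued $F$, one has [12, Chapter 5]

$$
\int_0^TF\,d\beta_k^H=\int_0^T\Big(\int_0^{T-s}\kappa_s(\tau)F(s+\tau)\,d\tau\Big)d\beta_k(s), \tag{2.5}
$$

where $\kappa_s(\tau)=c_H(1+\tau/s)^{H-1/2}\tau^{H-3/2}$ and $c_H>0$. For $s+\tau\le T$,

$$
\kappa_s(\tau)\ge c_H\tau^{H-3/2},\qquad \kappa_s(\tau)+\tau|\kappa_s'(\tau)|\le Cs^{1/2-H}\tau^{H-3/2}. \tag{2.6}
$$

As in [9], $B^H=\sum_k\sqrt{\lambda_k}\,e_k\beta_k^H$, where $(e_k)$ is an orthonormal basis of a Hilbert space, $\lambda_k\ge0$ and $\sum\lambda_k<\infty$. We call $\sigma_k(t)=\sqrt{\lambda_k}\,\sigma(t)e_k\in X$ the *profiles* of $\sigma$. Thus $\sigma\,dB^H=\sum_k\sigma_k\,d\beta_k^H$ and $\|\sigma\|_{\mathcal L_2^0}^2=\sum_k\|\sigma_k\|^2$. A noise with a single profile is written $\phi\,d\beta^H$.

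## 3. Controllability Result

**Definition 3.1.** For $u\in L^2(\Omega;\mathcal U)$, the mild solution of (1.1) is

$$
y(t)=U(t,0)y_0+\int_0^tU(t,s)1_\omega u(s)\,ds+\int_0^tU(t,s)\sigma(s)\,dB^H(s).
$$

The system is *null controllable with anticipating controls* if, for every $y_0\in X$, some such $u$ gives $y(T)=0$ almost surely. It is *null controllable with adapted controls* if $u$ can be chosen progressively measurable.

We consider the following conditions.

- $(\mathcal H.1)$ The coefficient $\sigma$ is deterministic and measurable, and $S:=\sup_t\|\sigma(t)\|_{\mathcal L_2^0}<\infty$.
- $(\mathcal H.2)$ Every profile $\sigma_k(t)$ vanishes almost everywhere outside $\omega$.

The first is the assumption on the noise made in [9]. For $\phi\in X$, define

$$
J_H(\phi)=\int_0^\infty\Big(\int_{\omega_r}|\phi(x)|\,dx\Big)^2r^{4H-16/3}\,dr .
$$

This integral always converges at infinity.

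**Theorem 3.2.** *Let $b,\omega,T,H$ be as in Section 2, and assume $(\mathcal H.1)$.*

*(a) Let $\sigma$ be independent of time. If $(\mathcal H.2)$ holds and*

$$
\sum_kJ_H(\sigma_k)<\infty, \tag{3.1}
$$

*then (1.1) is null controllable with adapted controls. Condition $(\mathcal H.2)$ is necessary. If all the profiles are nonnegative, then (3.1) is also necessary.*

*(b) With the noise $1_\omega\,d\beta^H$, the system is null controllable with adapted controls if and only if $H>\frac7{12}$.*

*(c) The system is null controllable with adapted controls for every time-independent $\sigma$ satisfying $(\mathcal H.2)$ if and only if $H\ge\frac56$. It is so for every $\sigma$ satisfying $(\mathcal H.1)$ and $(\mathcal H.2)$ if and only if $H>\frac56$.*

*(d) With a noise $\phi\,d\beta^H$, where $\phi\in L^\infty(0,\pi)$ vanishes outside $\omega$, the system is null controllable with anticipating controls for every $H\in(\frac12,1)$.*

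*Proof.* There are six steps. The first reduces the problem to a deterministic inequality. Steps 2–4 bound its constant from above, and Step 5 bounds it from below.

**Step 1: Reduction to a deterministic inequality.** This step uses duality and the representation of stochastic integrals by time integrals, an idea for which we refer to Lü, Yong and Zhang [10].

For bounded measurable $\phi:[0,T]\to X$ and $0<\delta<T$, put $s=T-\delta$ and

$$
\Lambda_\delta(\phi,z)=\int_0^\delta\kappa_s(\tau)\,\langle\phi(s+\tau),z(\delta-\tau)\rangle\,d\tau .
$$

Let $N_\phi(\delta)\in[0,\infty]$ be the least constant such that $|\Lambda_\delta(\phi,z)|\le N_\phi(\delta)|z|_\delta$ for all adjoint solutions. Define $\widetilde N_\phi(\delta)\le N_\phi(\delta)$ in the same way, with $|z|_T$ in place of $|z|_\delta$.

We claim that null controllability with adapted controls is equivalent to

$$
\sum_k\int_0^TN_{\sigma_k}(\delta)^2\,d\delta<\infty, \tag{3.2}
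$$

and that the same condition on $\widetilde N$ gives anticipating null controls.

By (2.5),

$$
y(T)=U(T,0)y_0+Wu+\sum_k\int_0^Th_k(s)\,d\beta_k(s),\qquad \langle h_k(s),z_0\rangle=\Lambda_{T-s}(\sigma_k,z).
$$

Let $W_s=W1_{(s,T)}$. By the Riesz theorem, $N_{\sigma_k}(T-s)$ is the least norm of a solution of $W_sv=-h_k(s)$, and it is infinite if there is none. The minimizer $v_k(s)$ vanishes before time $s$. It is measurable in $s$, being the limit of $-W_s^*(W_sW_s^*+\nu)^{-1}h_k(s)$ as $\nu\downarrow0$.

Assume (3.2), and let $u_0$ be a deterministic null control for $y_0$. Then

$$
u=u_0+\sum_k\int_0^Tv_k(s)\,d\beta_k(s)
$$

belongs to $L^2(\Omega;\mathcal U)$ and gives $y(T)=0$. Its restriction to $(0,t)$ is $\mathcal F_t$-measurable for every $t$, so it has a progressively measurable version. Using $W$ in place of $W_s$ proves the anticipating assertion.

Conversely, let $u$ be an adapted null control. Let $\sum_k\int v_k\,d\beta_k$ be its orthogonal projection onto the Wiener integrals with deterministic $\mathcal U$-valued integrands. Adaptedness gives $1_{(0,t)}v_k(s)=0$ for almost every $s>t$. Taking rational $t$, we see that $v_k(s)$ vanishes before time $s$. Projecting the identity $y(T)=0$ gives $Wv_k(s)=-h_k(s)$ for almost every $s$. Hence the sum in (3.2) is at most $\mathbb E\|u\|_{\mathcal U}^2$.

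**Step 2: Interpolation in time.** Fix $t\in(0,T]$ and an integer $n\in[2C_0/t,\,6C_0/t]$. Put

$$
\vartheta(w)=\frac t2\Big(1+\frac1{1+w}\Big),\qquad |w|\le\frac18,
$$

so that $\vartheta(0)=t$ and $|\vartheta'|\asymp t$. Take $n$ disjoint compact intervals $E_j\subset[-\frac18,\frac18]\setminus\{0\}$, possibly reduced to points, and probability measures $\mu_j$ on $\vartheta(E_j)$. Suppose that $t$ and all the sets $\vartheta(E_j)$ lie in $(0,\bar t\,]$, with $\bar t\le T$. Suppose also that the Lagrange coefficients

$$
\ell_j=\prod_{i\ne j}\frac{w_i}{w_i-w_j}
$$

satisfy $|\ell_j|\le\gamma_j$ for every choice of $w_i\in E_i$. We claim that every adjoint solution satisfies, for all $x_0\in\omega$,

$$
|z(t,x_0)|\le C\sum_j\gamma_j\Big|\int z(r,x_0)\,d\mu_j(r)\Big|+C\Big(1+\sum_j\gamma_j\Big)|z|_{\bar t}. \tag{3.3}
$$

*Passing to an even potential.* Extend $z$ oddly and $p$ evenly, both $2\pi$-periodically in $x$. After a translation and possibly a reflection, $x_0=0$ and $(-3l,0)\subset\omega$, where $l=|\omega|/6$. Put $s=t/2$ and $q(r,x)=p(r,|x|)$. Take a smooth cutoff $\chi$ equal to $0$ on $(-\infty,-2l]$ and to $1$ on $[-l,\infty)$. Then

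$$
(\partial_r-\partial_x^2-q)(\chi z)=(p-q)\chi z-\chi''z-2\chi'z_x ,
$$

and the right side is supported in $[-2l,0]$.

For $r\in(s,3s]$, the kernel $\Gamma_q(r,0;\cdot,\cdot)$ has bounded norm in $L^2((s,r)\times\mathbb R)$. Its $L^2$ norm on $(s,r)\times\operatorname{supp}\chi'$ is at most $Cs^{1/2}$. On this last set, Caccioppoli's inequality bounds the $L^2$ norm of $z_x$ by $Cs^{-1/2}|z|_r$. Duhamel's formula therefore gives

$$
\Big|z(r,0)-\int_{\mathbb R}\Gamma_q(r,0;s,\xi)\chi(\xi)z(s,\xi)\,d\xi\Big|\le C|z|_{\bar t},\qquad s<r\le\min(3s,\bar t\,). \tag{3.4}
$$

*Approximating the kernel.* For $\nu>0$, put $\xi_i=2\sqrt{s\nu(i-1)}$, $1\le i\le n$. Choose coefficients $c_j$ so that the even function

$$
R(\xi)=\Gamma_q(t,0;s,\xi)-\sum_jc_j\int\Gamma_q(r,0;s,\xi)\,d\mu_j(r)
$$

vanishes at every $\xi_i$. By Cramer's rule, $c_j$ and $R(\xi)$, for $\xi\ge0$, are quotients of determinants of order at most $n+1$. Each of these is an average, with respect to the $\mu_j$, of determinants from Lemma 2.1.

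The ordering of the times is fixed, so each average has an integrand of constant sign. In particular, the denominator is nonzero. Since $(n+1)Mt\le C$, Lemma 2.1 gives

$$
|c_j|\le C\sup_{\mathbf w}|c_j^0(\mathbf w)|,\qquad |R(\xi)|\le C\sup_{\mathbf w}|R^0(\xi;\mathbf w)|.
$$

Here $\mathbf w\in\prod E_j$, and $c_j^0,R^0$ are the corresponding quantities for $q=0$ and unit masses at the times $\vartheta(w_j)$.

With $\zeta=\xi^2/(4s)$, we have

$$
\Gamma_0(\vartheta(w),0;s,\xi)=(4\pi s)^{-1/2}(1+w)^{1/2}e^{-\zeta(1+w)}.
$$

Thus the numbers $(1+w_j)^{1/2}c_j^0$ are the Lagrange coefficients at $1$ for the nodes $e^{-\nu w_j}$. As $\nu\downarrow0$, they tend to $\ell_j$, uniformly in $\mathbf w$. The remainder formula for polynomial interpolation gives

$$
\Big|e^{-\zeta}-\sum_j\ell_je^{-\zeta(1+w_j)}\Big|\le\frac{(\zeta/8)^n}{n!}e^{-7\zeta/8}\le4^{-n}e^{-3\zeta/8}.
$$

Passing to a limit along a sequence $\nu\downarrow0$, we obtain coefficients with $|c_j|\le C\gamma_j$ and $\|R\|_{L^1(\mathbb R)}\le C4^{-n}$. By (2.1) and the choice of $n$, we have $4^{-n}\|z(s)\|_\infty\le|z|_s$. Together with (3.4), this proves (3.3).

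**Step 3: Polynomial observation estimates.** We show that

$$
\|z(t)\|_{L^2(\omega)}\le Ct^{-3/2}|z|_t,\qquad \|z(t)\|_{L^\infty(\omega)}\le Ct^{-9/4}|z|_t\qquad(0<t\le T), \tag{3.5}
$$

$$
\|z(t)\|_{L^2(\omega)}\le Ct^{-1}|z|_{2t}\qquad(0<t\le T/2). \tag{3.6}
$$

Let $m=\lceil2C_0/t\rceil\ge2$. Apply Step 2 with $n=m$ and

$$
E_j=\frac1{8m^2}\big[j^2+1,\ j^2+\tfrac32\big],\qquad 0\le j<m.
$$

With $i$ ranging over $0,\dots,m-1$, we have

$$
\prod_i(i^2+\tfrac32)\le C\,((m-1)!)^2,\qquad \prod_{i\ne j}|i^2-j^2|\ge\tfrac12(m-1-j)!\,(m-1+j)!\ge\tfrac12((m-1)!)^2 .
$$

Moreover, $\prod_{i\ne j}\big(1-\frac1{2|i^2-j^2|}\big)\ge c$, because $|i^2-j^2|\ge(i-j)^2$. Consequently

$$
|\ell_j|\le\prod_{i\ne j}\frac{i^2+3/2}{|i^2-j^2|-1/2}\le\frac C{1+j^2}. \tag{3.7}
$$

The intervals $\vartheta(E_j)$ lie in $(0,t)$ and have length comparable to $t^3$. Take for $\mu_j$ a rescaled smooth bump. Then (3.3) and (2.3) give (3.5).

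For (3.6), use the $2m$ points $\pm\theta\sqrt{j^2+1}/(8m)$, where $0\le j<m$ and $\theta\in[\frac12,1]$. Their Lagrange coefficients equal $\frac12\prod_{i\ne j}(i^2+1)/(i^2-j^2)$, so they are bounded by $C/(1+j^2)$. As $\theta$ varies, each of the corresponding times moves monotonically in $(0,2t)$, with speed at least $ct^2$. Taking the $L^2(d\theta\,dx_0)$ norm of (3.3) gives (3.6).

**Step 4: Upper bounds.** Assume $(\mathcal H.2)$. Split the integral defining $\Lambda_\delta$ at $h=\delta^3/(2T^2)\le\delta/2$. Use (3.5) for $\tau<h$ and Cauchy–Schwarz for $\tau>h$. This gives

$$
N_{\sigma_k}(\delta)\le Ch^{-1/2}\int_0^h\kappa_s(\tau)\|\sigma_k(s+\tau)\|\,d\tau+\Big(\int_h^\delta\kappa_s(\tau)^2\|\sigma_k(s+\tau)\|^2d\tau\Big)^{1/2}.
$$

By Minkowski's inequality and (2.6),

$$
\sum_kN_{\sigma_k}(\delta)^2\le CS^2(T-\delta)^{1-2H}\delta^{6H-6}. \tag{3.8}
$$

In particular, only small $\delta$ matter in (3.2). From now on $\delta\le\delta_0$, where $\delta_0\le\min(T/2,1/4)$ is a small constant.

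Let $\phi\in L^2(\omega)$ be independent of time. Then $\Lambda_\delta(\phi,z)=\int_\omega\phi F$, where

$$
F(x)=\int_0^\delta\kappa_s(\tau)z(\delta-\tau,x)\,d\tau .
$$

The same splitting gives, for measurable $E\subset\omega$ and $0<h\le\delta/2$,

$$
\|F\|_{L^2(E)}\le Ch^{H-1/2}\sup_{0\le\tau\le h}\|z(\delta-\tau)\|_{L^2(E)}+Ch^{H-1}|z|_\delta . \tag{3.9}
$$

Take $E=\omega\setminus\omega_{\sqrt\delta/2}$ and $h=\delta/2$. Integrating (2.2) over $E$, with $r=\sqrt\delta/2$, bounds the supremum by $C\delta^{-1/2}|z|_\delta$. Hence $\|F\|_{L^2(E)}\le C\delta^{H-1}|z|_\delta$.

For $x\in\omega_{\sqrt\delta/2}$, take $h=\max(d(x)^2,\delta^3)\le\delta/4$. Then

$$
\sup_{0\le\tau\le2h}|z(\delta-\tau,x)|\le Ch^{-3/4}|z|_\delta ,
$$

by (2.2) if $h=d(x)^2$, and by (3.5) otherwise. Decompose $\kappa_s$ by a smooth dyadic partition of unity into a piece supported in $[0,2h]$, pieces supported in $[2^{i-1}h,2^{i+1}h]\subset(0,\delta/2]$ with $i\ge1$, and a piece supported in $[\delta/8,\delta]$.

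The first piece contributes at most $Ch^{H-5/4}|z|_\delta$ to $|F(x)|$. By (2.3), the $i$-th dyadic piece contributes at most $C(2^ih)^{H-5/4}|z|_\delta$. The last contributes at most $C\delta^{H-3/2}\int_0^\delta|z(r,x)|\,dr$, a function whose $L^2(\omega)$ norm is at most $C\delta^{H-1}|z|_\delta$. Altogether,

$$
N_\phi(\delta)\le C\int_\omega|\phi|\,\max(d,\delta^{3/2})^{2H-5/2}\,dx+C\delta^{H-1}\|\phi\|. \tag{3.10}
$$

Put $\gamma=\frac52-2H$, $r=\delta^{3/2}$ and $I(r)=\int_{\omega_r}|\phi|$. The integral in (3.10) equals

$$
\gamma r^{-\gamma}\int_1^\infty I(\theta r)\,\theta^{-\gamma-1}d\theta .
$$

We have $d\delta=\frac23r^{-1/3}dr$, and the norm of $r\mapsto I(\theta r)$ in $L^2(r^{-2\gamma-1/3}dr)$ is $\theta^{\gamma-1/3}J_H(\phi)^{1/2}$. Since $\int_1^\infty\theta^{-4/3}d\theta<\infty$, Minkowski's inequality yields

$$
\int_0^{\delta_0}N_\phi(\delta)^2d\delta\le C\big(J_H(\phi)+\|\phi\|^2\big). \tag{3.11}
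$$

**Step 5: The lower bound.** Let $\phi:[0,T]\to X$ be bounded, measurable, nonnegative and zero outside $\omega$. We prove that

$$
N_\phi(\delta)\ge c\,\delta^{-9/4}\int_0^{\delta^3}\tau^{H-3/2}\int_{\omega_{\delta^{3/2}}}\phi(T-\delta+\tau,x)\,dx\,d\tau-C\sup_t\|\phi(t)\|. \tag{3.12}
$$

It suffices to treat each of the two boundary layers separately, and by symmetry we treat the right one. Translate $a_2$ to $0$. Fix $L>0$ such that $(-L,0)\subset\omega$ and $(0,L)$ lies in the spatial domain. Extend $p$ by zero and put $q(t,x)=p(t,|x|)$. We construct a solution whose trace at $x=0$ is nonnegative and concentrated in the last $\delta^3$ units of time.

*The trace without potential.* Let $m=\lfloor c_1/\delta\rfloor$ and $n=2m$. The constant $c_1\le\frac18$ will be fixed below, and $\delta_0$ is then taken small enough that $m\ge1$. Define the Fejér-type polynomial $P$ by

$$
P(\cos^2\theta)=\Big(\frac{\sin(2m+1)\theta}{(2m+1)\sin\theta}\Big)^2 .
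$$

It has degree $n$, all its zeros lie in $(0,1)$, and $P(1)=1$. On $[0,1]$,

$$
0\le P(\rho)\le\min\Big(1,\frac1{m^2(1-\rho)}\Big),\qquad |P'|\le8m^2,
$$

the last bound being Markov's inequality [1].

Put $\rho(t)=e^{1-\delta/t}$, and $\xi_i=2\sqrt{i\delta}$ for $1\le i\le n+1$. Since $\Gamma_0(t,0;0,\xi_i)=(4\pi t)^{-1/2}e^{-i}\rho(t)^i$, we can write

$$
\Phi_0(t):=(\delta/t)^{1/2}\rho(t)P(\rho(t))=\sum_i\alpha_i^0\,\Gamma_0(t,0;0,\xi_i).
$$

The coefficients of a polynomial bounded by $1$ on $[0,1]$ grow at most exponentially in its degree. Hence $\sum|\alpha_i^0|\le C_1^n$, with an absolute constant $C_1$.

For $0<t\le\delta$, we have $(\delta/t)^{1/2}\rho(t)\le1$ and $\frac{\delta-t}{2\delta}\le1-\rho(t)\le\frac{\delta-t}t$. Therefore

$$
0\le\Phi_0(t)\le C\min\Big(1,\frac{\delta^3}{\delta-t}\Big),\qquad \Phi_0\ge c\ \text{ on }[\delta-2\delta^3,\delta]. \tag{3.13}
$$

*The trace with potential.* Perturb $P$ so that it has simple zeros $\rho(t_1),\dots,\rho(t_n)\in(0,1)$, keeping $P(1)=1$. With $s=0$ in Lemma 2.1, consider

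$$
\frac{\Delta_q(t,t_1,\dots,t_n)}{\Delta_q(\delta,t_1,\dots,t_n)}=\sum_i\alpha_i\,\Gamma_q(t,0;0,\xi_i).
$$

For $q=0$, this is the perturbed $\Phi_0$. Its values and its coefficients are quotients of determinants covered by Lemma 2.1. As $(n+1)M\delta\le C$, passing from $0$ to $q$ multiplies each of them by a factor in $[C^{-1},C]$. Removing the perturbation along a subsequence, we obtain

$$
\psi(t,x)=\sum_i\alpha_i\Gamma_q(t,x;0,\xi_i),\qquad \sum|\alpha_i|\le CC_1^n,\qquad c\,\Phi_0\le\psi(\cdot,0)\le C\Phi_0\ \text{ on }(0,\delta].
$$

*The solution inside $\omega$.* On $x<0$, the function $\psi$ is a bounded solution with zero initial value. By the maximum principle, it is bounded above and below by constant multiples of

$$
\int_0^t\frac{|x|}{\sqrt{4\pi}\,r^{3/2}}e^{-x^2/(4r)}\,\Phi_0(t-r)\,dr .
$$

By (3.13), it follows that

$$
\psi\ge0\ \text{ for }x<0,\qquad \psi\ge c\ \text{ on }[\delta-\delta^3,\delta]\times(-\delta^{3/2},0). \tag{3.14}
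$$

The kernel in the last integral has $L^2(dx)$ norm $Cr^{-3/4}$. The Hardy–Littlewood–Sobolev inequality and (3.13) thus give

$$
\|\psi\|_{L^2((0,\delta)\times(-\infty,0))}\le C\|\Phi_0\|_{L^{4/3}(0,\delta)}\le C\delta^{9/4}. \tag{3.15}
$$

*Returning to the original equation.* For small $c_1$, we have $\xi_i\le2\sqrt{3c_1}\le L/8$. For $|x|\ge L/4$ and $t\le\delta$, the Gaussian bound then gives

$$
|\psi(t,x)|\le CC_1^{2c_1/\delta}e^{-L^2/(300\delta)}.
$$

Fix $c_1$ so small that this is at most $Ce^{-c/\delta}$. By Caccioppoli's inequality, a bound of the same form holds for $\psi_x$ in $L^2((0,\delta)\times\{L/2\le|x|\le L\})$.

Take $\chi\in C_c^\infty(-L,L)$ with $0\le\chi\le1$ and $\chi=1$ on $[-L/2,L/2]$. Since $q=p$ for $x>0$, these bounds and (3.15) show that

$$
(\partial_t-\partial_x^2-p)(\chi\psi)=(q-p)\chi\psi-2\chi'\psi_x-\chi''\psi
$$

has space-time $L^2$ norm at most $C\delta^{9/4}$. Let $\psi_1$ solve the Dirichlet problem with this source and zero initial value. Then $\sup_{t\le\delta}\|\psi_1(t)\|\le C\delta^{9/4}$. The function $z=\chi\psi-\psi_1$ solves the adjoint equation, and $|z|_\delta\le C\delta^{9/4}$.

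The initial value of $z$ is a finite sum of point masses outside $\overline\omega$. Mollifying them gives adjoint solutions that converge to $z$ boundedly and pointwise on $(0,\delta]\times\omega$. So $z$ may be used in the inequality defining $N_\phi(\delta)$. By (2.6) and (3.14),

$$
\Lambda_\delta(\phi,z)\ge c\int_0^{\delta^3}\tau^{H-3/2}\int_{-\delta^{3/2}}^0\phi(T-\delta+\tau,x)\,dx\,d\tau-C\delta^{9/4}\sup_t\|\phi(t)\|.
$$

This proves (3.12).

**Step 6: Conclusion.**

(a) Sufficiency follows from (3.2), (3.8) and (3.11).

Suppose that some profile $\phi$ does not vanish outside $\omega$. Choose a smooth $z_0$, compactly supported in $(0,\pi)\setminus\overline\omega$, with $\langle\phi,z_0\rangle=1$. For small $\delta$, continuity gives $\Lambda_\delta(\phi,z)\ge c\delta^{H-1/2}$. The Gaussian bound gives $|z|_\delta\le Ce^{-c/\delta}$, with constants depending on $z_0$. Hence (3.2) fails.

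For a nonnegative time-independent profile supported in $\omega$, (3.12) reads

$$
r^{2H-5/2}\int_{\omega_r}\phi\le C\big(N_\phi(\delta)+\|\phi\|\big),\qquad r=\delta^{3/2}.
$$

Squaring and integrating in $\delta$ gives $J_H(\phi)\le C\int_0^{\delta_0}N_\phi^2\,d\delta+C\|\phi\|^2$. Summing over the profiles proves that (3.1) is necessary.

(b) For $\phi=d^\alpha1_\omega$ with $\alpha>-\frac12$, the integrand of $J_H(\phi)$ is a multiple of $r^{2\alpha+4H-10/3}$ near zero. Therefore

$$
J_H(d^\alpha1_\omega)<\infty\iff H>\frac7{12}-\frac\alpha2 . \tag{3.16}
$$

Take $\alpha=0$ and apply (a).

(c) If $H\ge\frac56$, then $r^{4H-16/3}\le r^{-2}$ for $r\le1$. Hardy's inequality gives $J_H(\phi)\le C\|\phi\|^2$, so (3.1) always holds. If $H<\frac56$, the profile $d^{7/6-2H}1_\omega$ belongs to $X$, and it cannot be cancelled, by (a) and (3.16).

For time-dependent coefficients and $H>\frac56$, (3.8) implies (3.2). For $H\le\frac56$, take the single profile

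$$
\phi(t)=(T-t)^{-3/4}\,1_{\omega_{(T-t)^{3/2}}},\qquad \phi(T)=0.
$$

It satisfies $\|\phi(t)\|^2\le2$. By (3.12), $N_\phi(\delta)\ge c\delta^{3H-3}-C$, so (3.2) fails.

(d) Split $\phi=\phi1_{\omega_\delta}+\phi1_{\omega\setminus\omega_\delta}$. By (3.6) and (3.9) with $h=\delta^2$, we have $\|F\|_{L^2(\omega)}\le C\delta^{2H-2}|z|_T$. Use this for the first part and (3.10) for the second. We obtain

$$
\widetilde N_\phi(\delta)\le C\|\phi\|_\infty\Big(\delta^{2H-3/2}+\int_\delta^\pi r^{2H-5/2}dr+\delta^{H-1}\Big).
$$

Each term is square integrable near zero when $H>\frac12$. Step 1 and (3.8) complete the proof. ∎

**Remark 3.3.** For sign-changing profiles and $H<\frac56$, we have proved only that (3.1) is sufficient. The determinant argument is one-dimensional, and we make no claim in higher dimensions.

## 4. An Illustrative Example

We return to the neutral heat equation of [9, Section 4], now with a localized control:

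$$
d\big[y(t)+g(t,y(t-\tau_1))\big]=\big[A(t)y(t)+f(t,y(t-\tau_2))+1_\omega u(t)\big]dt+\sigma(t)\,dB^H(t). \tag{4.1}
$$

We assume $(\mathcal H.1)$ and the following.

- i) The delays $\tau_1,\tau_2$ are positive, and the initial history is deterministic and continuous in $X$.
- ii) The maps $f:[0,T]\times X\to L^2(\omega)$ and $g:[0,T]\times X\to H_0^2(\omega)$ are continuous and uniformly Lipschitz in the second variable. Their values are extended by zero outside $\omega$.

The mild formulation in [9] says that $\tilde y(t)=y(t)+g(t,y(t-\tau_1))$ solves (1.1) with the control

$$
v(t)=u(t)+f(t,y(t-\tau_2))-A(t)g(t,y(t-\tau_1)).
$$

The method of steps gives a unique solution. We claim that (4.1) can be steered to $y(T)=0$ exactly when (1.1) is null controllable, in either class of controls.

Put $t_0=\max(T-\tau_1,0)$, and choose $\chi\in C^1[0,T]$ with $\chi=0$ on $[0,t_0]$ and $\chi(T)=1$. Write $G=g(T,y(T-\tau_1))$.

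If $y(T)=0$, then $\tilde y-\chi G$ solves (1.1) with the control $v-(\chi'-\chi A(t))G$ and vanishes at time $T$. Adding deterministic null controls then covers all initial states of (1.1).

Conversely, let $v^0$ steer the solution $\tilde y^0$ of (1.1) from $\tilde y(0)$ to zero. Solve

$$
y(t)+g(t,y(t-\tau_1))=\tilde y^0(t)+\chi(t)G
$$

by steps. This is possible because $G$ is determined before $\chi$ becomes nonzero. Then $y(T)=0$, and $y$ solves (4.1) with

$$
u=v^0+(\chi'-\chi A(t))G-f+A(t)g.
$$

Both constructions preserve support in $\omega$, square integrability and adaptedness. Hence Theorem 3.2 holds for (4.1).

In particular, take the noise $d(x)^\alpha1_\omega(x)\,d\beta^H(t)$ with $\alpha>-\frac12$. Then (4.1) can be steered to $y(T)=0$ by an adapted control of finite expected energy if and only if

$$
H>\frac7{12}-\frac\alpha2 .
$$

For $\alpha=0$ and $\frac12<H\le\frac7{12}$, an anticipating null control of finite expected energy exists, and no adapted one does.
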